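\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\loopspec}{\textsc{LoopSpec}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{\loopspec{} from Two Identities:\\ Short Proofs of the Restart Bound and the Proposal Depths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Looped Transformers can draft tokens at shallow recurrent depths and verify them at full depth.
For the \loopspec{} decoder, \citet{cho2026} bound the probability of a pipeline restart and use this bound to obtain two proposal depths in closed form.
However, their argument needs a two-case lemma on residual distributions, two further degenerate cases, a system of stationarity equations, and a Hessian.
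We replace these steps with two elementary identities.
The first reduces the restart bound to the triangle inequality, without case analysis.
The second gives the depths, their uniqueness, and their global optimality from one application of the arithmetic--geometric mean inequality.
All hypotheses and constants are unchanged.
As in the original proof, the minimized quantity is an explicit upper bound on the expected decoding cost.
We show that this qualification cannot be dropped, and that the rounded depths are asymptotically optimal for the true cost in the worst case.
\end{abstract}

\section{Introduction}

A Looped Transformer \citep{geiping2025,zhu2025} runs one shared block $R$ times for each generated token.
\loopspec{} \citep{cho2026} shortens this wait by drafting a token at a depth $d_1<R$ and starting work on the next position at once.
A fallback draft at a later depth $d_2$ preserves some of the lead if the first draft fails.
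When neither draft is accepted, the pipeline restarts.

The analysis of \citet{cho2026} has two stages.
Their Theorem~1 bounds the restart probability by the error at depth $d_2$ alone.
Their Theorem~2, the main result, turns this into formulas for $d_1$ and $d_2$ when the errors obey a power law.
The first proof compares two normalized residuals and splits according to which normalizing constant is larger.
The second solves for a stationary point in two variables and checks the determinant of its Hessian.

We give a simpler proof of both stages, starting from the definition of the decoder.
The only outside facts used are the triangle inequality and the weighted arithmetic--geometric mean (AM--GM) inequality.
Our contributions are the following:
\begin{itemize}[leftmargin=1.5em,itemsep=0.1em]
\item We prove the ungated restart bound by one chain of inequalities, which also covers vanishing residuals. The gated bound then follows as in the original (Theorem~\ref{thm:restart}).
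\item We read the closed-form depths off the equality case of AM--GM. This uses no derivatives and also gives the minimum value (Theorem~\ref{thm:depths}).
\item We make precise the sense in which the depths are optimal. The original theorem is worded in terms of the expected cost, while its proof minimizes an upper bound on that cost. We prove the latter statement in full. The literal wording is false, and Section~\ref{sec:theory} gives a counterexample and a worst-case substitute (Proposition~\ref{prop:worst}).
\end{itemize}

\section{Related Work}

\paragraph{Speculative Decoding.}
The acceptance test and the residual distribution come from \citet{leviathan2023} and \citet{chen2023}.
SpecInfer \citep{miao2024} tests several candidates against successive residuals, and \citet{kumar2026} prepare continuations for predicted verification outcomes.

\paragraph{Looped Transformers.}
The closest work is \citet{cho2026}, to whom Theorems~\ref{thm:restart} and~\ref{thm:depths} are due.
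We keep two short steps of their argument, the estimate for a closed gate and the three-term cost bound, and prove both again below.
Later work studies the choice of draft depth empirically \citep{yang2026}, computes the mean delay when suffix drafts are added \citep{zhu2026}, and couples verification outcomes across depths \citep{xiao2027}.
We know of no other proof of the two theorems.

\paragraph{Norm Inequalities and Geometric Programming.}
Bounding the distance between two normalized vectors through their original distance and the difference of their norms is a classical device \citep{massera1958,maligranda2006}.
A version for total variation appears in \citet[Lemma~3.1]{rajput2026}.
The first inequality of our chain \eqref{eq:chain} is this device. Our addition is to bound the difference of norms using the negative parts, which avoids losing a factor of two.
Minimizing a sum of monomials by AM--GM is the founding method of geometric programming \citep{zener1961,duffin1967}, and we observe that it solves the depth problem directly.

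\section{Preliminaries}

\subsection{Looped Transformers}

Given a prefix $X$, the model provides a next-token distribution $p_r=p_r(\cdot\mid X)$ on a finite vocabulary at each depth $r=1,\ldots,R$.
We call these distributions \emph{readouts}, and $p_R$ is the target.
Nothing else about the architecture is used. Greedy decoding is the case in which the readouts are point masses.

\subsection{Rejection Sampling and Residual Distributions}

For a real number or vector $w$, let $w_+=\max(w,0)$ and $w_-=\max(-w,0)$, taken entrywise.
We write $\norm{\cdot}$ for the $\ell_1$ norm.
The difference of two distributions $\mu,\nu$ sums to zero, so their total variation distance satisfies
\begin{equation}
\TV(\mu,\nu):=\tfrac12\norm{\mu-\nu}=\norm{(\mu-\nu)_+}=\norm{(\mu-\nu)_-}.
\label{eq:tv}
\end{equation}
The residual distribution $\mu\ominus\nu$ is defined by
\begin{equation}
(\mu-\nu)_+=\TV(\mu,\nu)\,(\mu\ominus\nu).
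\label{eq:residual}
\end{equation}
If $\mu=\nu$, every distribution satisfies \eqref{eq:residual}, and our proofs allow any choice.
In particular, issuing no candidate amounts to choosing a point mass on a dummy token that has probability zero under every readout.

\emph{Testing} a candidate $x\sim\nu$ against $\mu$ means accepting it with probability $\min\{1,\mu(x)/\nu(x)\}$.
A given token $x$ is thus drawn and rejected with probability $(\nu-\mu)_+(x)$.
By \eqref{eq:tv}, the test rejects with total probability $\TV(\mu,\nu)$.

\subsection{Two Proposals and the Gate}

Fix integer depths $1\le d_1<d_2<R$, and let $\varepsilon_i=\TV(p_{d_i},p_R)$.
At each position, \loopspec{} acts as follows, with fresh randomness for every draw and test.
\begin{enumerate}[leftmargin=*,itemsep=0.1em]
\item \textbf{First Proposal.} A candidate $x_1\sim p_{d_1}$ is tested against $p_R$.
\item \textbf{Second Proposal.} If $x_1$ is rejected, a candidate $x_2\sim q_2:=p_{d_2}\ominus p_{d_1}$ is tested against $\rho:=p_R\ominus p_{d_1}$.
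\item \textbf{Restart.} If no candidate is accepted, the token is drawn from the remaining residual and the pipeline restarts.
\end{enumerate}
The \emph{gated} decoder skips Step~2 whenever $p_{d_2}(x_1)\ge p_{d_1}(x_1)$.
Its cost $C$, in recurrent steps per token, equals $d_1$ if $x_1$ is accepted, $d_2$ if $x_2$ is accepted, and $R$ on a restart.

\section{Two Identities Behind \loopspec{}}

Each stage of the analysis rests on one identity. The first concerns the residuals (Section~\ref{sec:split}), and the second concerns the cost (Section~\ref{sec:product}).

\subsection{Observation: Positive and Negative Parts Share the Error}
\label{sec:split}

The interval between two real numbers $s$ and $t$ has length $|s_+-t_+|$ to the right of zero and length $|s_--t_-|$ to the left.
Summing over the coordinates of vectors $u,v$ gives
\begin{equation}
\norm{u_+-v_+}+\norm{u_--v_-}=\norm{u-v}.
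\label{eq:split}
\end{equation}
A residual is a normalized positive part, but by \eqref{eq:tv} its normalizing constant is also the mass of the negative part.
When two residuals are compared, the first term of \eqref{eq:split} therefore controls the numerators, and the second controls the denominators.

\subsection{Observation: The Cost Terms Have a Constant Product}
\label{sec:product}

For $\alpha,\beta>0$, abbreviate
\[
A=\alpha\beta,\qquad L=2\alpha R,\qquad D=\alpha^2+\alpha+1.
\]
The objective that \citet{cho2026} minimize is
\begin{equation}
f(x,y)=x+\beta x^{-\alpha}y+2\beta R\,y^{-\alpha},\qquad x,y>0.
\label{eq:f}
\end{equation}
Rescale its terms as $t_0=x$, $t_1=Ax^{-\alpha}y$, and $t_2=ALy^{-\alpha}$. Then
\begin{equation}
\alpha^2f(x,y)=\alpha^2t_0+\alpha t_1+t_2,
\qquad\text{while}\qquad
t_0^{\alpha^2}\,t_1^{\alpha}\,t_2=A^{\alpha+1}L.
\label{eq:product}
\end{equation}
Thus $f$ is a multiple of a weighted average of three numbers whose weighted geometric mean does not depend on the depths.

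\section{Theoretical Analysis}
\label{sec:theory}

We state the restart bound first and the depth formulas second, and then discuss what the formulas say about the true cost.
Appendix~\ref{app:proofs} contains the proofs.

\begin{theorem}[Restart Probability; Theorem~1 of \citealp{cho2026}]
\label{thm:restart}
For every prefix and all depths $1\le d_1<d_2<R$, a restart has probability at most $\varepsilon_2$ without the gate and at most $2\varepsilon_2$ with the gate.
\end{theorem}

Under a power-law envelope on the errors, the gated bound supplies the last term of \eqref{eq:f}.

\begin{theorem}[Closed-Form Depths; Theorem~2 of \citealp{cho2026}, with its objective made explicit]
\label{thm:depths}
Let $\alpha,\beta>0$, and let the random prefix $X$ satisfy
\begin{equation}
\E_X\bigl[\TV(p_r,p_R)\bigr]\le\beta r^{-\alpha},\qquad r=1,\ldots,R.
\label{eq:envelope}
\end{equation}
Then $\E[C]\le f(d_1,d_2)$ for all depths $1\le d_1<d_2<R$.
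On $(0,\infty)^2$, the bound $f$ has the unique global minimizer
\begin{equation}
d_1^\star=(\alpha\beta)^{\frac{\alpha+1}{D}}(2\alpha R)^{\frac1D},
\qquad
d_2^\star=(\alpha\beta)^{\frac{\alpha}{D}}(2\alpha R)^{\frac{\alpha+1}{D}},
\label{eq:depths}
\end{equation}
with minimum value $f^\star=Dd_1^\star/\alpha^2$.
Moreover, $1<d_1^\star<d_2^\star<R$ if and only if
\begin{equation}
R>\frac1{2\alpha}\max\Bigl\{(\alpha\beta)^{-\alpha-1},\ (\alpha\beta)^{1/\alpha},\ (\alpha\beta)^{1/\alpha}(2\alpha)^{D/\alpha^2}\Bigr\}.
\label{eq:threshold}
\end{equation}
\end{theorem}

The original proof infers global optimality from a local minimum at the only stationary point.
In two variables this inference needs an additional argument, as the textbook example $x^2+y^2(1+x)^3$ shows.
The AM--GM proof bounds $f$ at every point, so the issue does not arise.

\paragraph{The Meaning of Optimality.}
The pair \eqref{eq:depths} need not minimize $\E[C]$ for a given model, even when it is a pair of integers.
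Suppose that all readouts equal $p_R$, and take $\alpha=1$, $\beta=1/2$, and $R=16$.
Then \eqref{eq:envelope} holds, \eqref{eq:threshold} reads $16>2$, and $(d_1^\star,d_2^\star)=(2,8)$.
Yet $C=d_1$ always, so the depths $(1,2)$ cost half as much.
Hence no proof can establish the literal wording of the original theorem.

An upper envelope does support a worst-case statement about the true cost.
We record it as a complement. Neither theorem depends on it.

\begin{proposition}[Worst-Case Optimality]
\label{prop:worst}
Let $W(d_1,d_2)$ be the supremum of $\E[C]$ over all finite vocabularies, prefix distributions, and families of readouts satisfying \eqref{eq:envelope}.
For fixed $\alpha,\beta>0$ and $R\to\infty$, both $W(\lceil d_1^\star\rceil,\lceil d_2^\star\rceil)$ and the minimum of $W$ over integers $1\le d_1<d_2<R$ are $(1+o(1))f^\star$.
\end{proposition}

\section{Conclusion}

The analysis of \loopspec{} reduces to two identities.
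Splitting an $\ell_1$ distance into positive and negative parts gives the restart bound without cases.
A constant weighted product gives the proposal depths without calculus.
These depths minimize the cost bound exactly and, after rounding, minimize the worst-case cost asymptotically.

\appendix

\section{Proofs}
\label{app:proofs}

We use AM--GM in the following form. For positive numbers $t_i$ and positive weights $w_i$ summing to one, $\sum_i w_it_i\ge\prod_i t_i^{w_i}$, with equality exactly when all the $t_i$ coincide.

\subsection{Proof of Theorem~\ref{thm:restart}}

\begin{proof}
Let $u=p_R-p_{d_1}$, $v=p_{d_2}-p_{d_1}$, and $\delta=\TV(p_{d_2},p_{d_1})$. By \eqref{eq:tv} and \eqref{eq:residual},
\[
u_+=\varepsilon_1\rho,\qquad v_+=\delta q_2,\qquad \norm{u_-}=\varepsilon_1,\qquad \norm{v_-}=\delta.
\]
Without the gate, a restart has probability $\varepsilon_1\TV(\rho,q_2)$.
The triangle inequality, its reverse form, and \eqref{eq:split} give
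\begin{equation}
\begin{aligned}
2\varepsilon_1\TV(\rho,q_2)=\norm{u_+-\varepsilon_1q_2}
&\le\norm{u_+-v_+}+|\delta-\varepsilon_1|\\
&\le\norm{u_+-v_+}+\norm{u_--v_-}=\norm{u-v}=2\varepsilon_2.
\end{aligned}
\label{eq:chain}
\end{equation}
The gate adds a restart only if a first candidate $x$ with $v(x)\ge0$ is rejected.
This has probability $\sum_{x:\,v(x)\ge0}(-u(x))_+\le\norm{(v-u)_+}=\varepsilon_2$, so the gated total is at most $2\varepsilon_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:depths}}

\begin{proof}
We have $C\le d_1+d_2\mathbf{1}\{x_1\text{ is rejected}\}+R\,\mathbf{1}\{\text{restart}\}$.
Theorem~\ref{thm:restart} and \eqref{eq:envelope} therefore give
$\E[C]\le d_1+d_2\,\E[\varepsilon_1]+2R\,\E[\varepsilon_2]\le f(d_1,d_2)$.

By \eqref{eq:product} and AM--GM with weights $(\alpha^2,\alpha,1)/D$, all $x,y>0$ satisfy
\[
\frac{\alpha^2}{D}\,f(x,y)=\frac{\alpha^2t_0+\alpha t_1+t_2}{D}\ \ge\ \bigl(A^{\alpha+1}L\bigr)^{1/D}=d_1^\star.
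\]
Equality holds exactly when $t_0=t_1=d_1^\star$, since the product in \eqref{eq:product} then forces $t_2=d_1^\star$ as well.
These two equations say that $x=d_1^\star$ and $y=(d_1^\star)^{\alpha+1}/A=d_2^\star$.

Finally, \eqref{eq:depths} and $R=L/(2\alpha)$ give
\begin{equation}
(d_1^\star)^D=A^{\alpha+1}L,\qquad
\Bigl(\frac{d_2^\star}{d_1^\star}\Bigr)^D=\frac{L^\alpha}{A},\qquad
\Bigl(\frac{R}{d_2^\star}\Bigr)^D=\frac{L^{\alpha^2}}{A^\alpha(2\alpha)^D}.
\label{eq:ratios}
\end{equation}
Each quantity exceeds $1$ exactly when $L$ exceeds the corresponding entry of the maximum in \eqref{eq:threshold}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:worst}}

\begin{proof}
\textbf{Upper bound.}
All three quantities in \eqref{eq:ratios} tend to infinity with $R$.
Hence the rounded pair is admissible for large $R$, and rounding changes each term of $f$ by a factor $1+o(1)$.
Theorem~\ref{thm:depths} gives $W(\lceil d_1^\star\rceil,\lceil d_2^\star\rceil)\le(1+o(1))f^\star=O(R^{1/D})$.

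\textbf{Lower bound.}
Let $(d_1,d_2)$ be an integer pair minimizing $W$, with value $W_0$.
Set $e_i=\min\{1,\beta d_i^{-\alpha}\}$ and $c=e_2/e_1\in(0,1]$.
Use four tokens and two prefixes.
The easy prefix has probability $1-e_1$, and all its readouts coincide.
The hard prefix has probability $e_1$ and readouts
\[
p_r=\begin{cases}
(1-c,\ c,\ 0,\ 0), & r\le d_1,\\
(0,\ c,\ 1-c,\ 0), & d_1<r\le d_2,\\
(0,\ 0,\ 1-c,\ c), & r>d_2.
\end{cases}
\]
The expected distances to $p_R$ in these three ranges are $e_1$, $e_2$, and $0$, so \eqref{eq:envelope} holds.

On the hard prefix, the first candidate is always rejected.
The gate opens only if that candidate is the first token, which has probability $1-c$.
The second candidate is then the third token, and it is accepted against $\rho=p_R$ with probability $1-c$.
Consequently,
\begin{equation}
W_0\ge\E[C]=(1-e_1)\,d_1+(1-c)^2e_1d_2+(2-c)\,e_2R.
\label{eq:lower}
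\end{equation}
Also $C\ge d_1$ always and $C\ge d_2$ on the hard prefix, so $W_0\ge\max\{d_1,\,e_1d_2,\,e_2R\}$.

Since $W_0=O(R^{1/D})$, we get $e_2=O(R^{1/D-1})\to0$.
For large $R$ this means $e_2=\beta d_2^{-\alpha}$, and hence $d_2=\Omega(R^{(\alpha+1)/D})$.
Both $e_1$ and $d_1/d_2$ are then at most $W_0/d_2\to0$.
Thus $e_1=\beta d_1^{-\alpha}$ for large $R$, and $c=(d_1/d_2)^\alpha\to0$.
Comparing \eqref{eq:lower} with \eqref{eq:f} term by term gives $W_0\ge(1-o(1))f(d_1,d_2)\ge(1-o(1))f^\star$.
\end{proof}

\end{document}
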